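# Age-upon-Decisions Minimizing Load under Renewal Arrivals: How Far from One Half?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a first-come-first-served (FCFS) update-and-decide system with Poisson decisions, renewal arrivals and i.i.d. service times, where inter-arrival and service times have finite variance. The load is tuned by rescaling the inter-arrival times. For exponential service and four arrival families, Dong, Chen, Liu, Fan and Letaief found numerically that the average Age upon Decisions (AuD) is minimized near load $1/2$. We determine how far this rule extends and how much it can be improved. With $c_S$ denoting the coefficient of variation of the service time, we prove that 1) if $c_S\le1$, the optimal load is at least $\sqrt2-1$ for every inter-arrival law, and it can be arbitrarily close to $\sqrt2-1$ or to $1$; the best lower bound is also found for every $c_S>1$; 2) if $c_S\le2$, load $1/2$ loses a factor of exactly $2$ in the worst case over inter-arrival laws; 3) for exponential service, the best load that does not depend on the inter-arrival law is an explicit constant $\rho^\circ\approx0.686$, and its worst-case loss is exactly $1/\rho^\circ\approx1.457$. All results hold equally for the average Age of Information.

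## I. Introduction

In many Internet of Things (IoT) applications, a sensor sends status updates through a queue to a monitor, which uses them to make decisions. The Age upon Decisions (AuD) is the age of the newest received update at a decision epoch [1]. If decisions follow a Poisson process, its average equals the average Age of Information (AoI) of [2].

The most basic design parameter of such a system is its load $\rho=\lambda/\mu$, the ratio of the arrival rate to the service rate. A small load leaves the monitor waiting for updates, and a large load makes the updates wait in the queue.

### A. Motivations

Dong et al. [1, Sec. IV-C] minimized the average AuD of $G/M/1/M$ systems over uniform, Lomax, folded-normal and exponential inter-arrival times. The minimum AuD differed among these families, but the best arrival rate was close to $\mu/2$ in all four. This gives an attractive rule, since applying it requires no knowledge of the inter-arrival law.

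**Example 1.** A duty-cycled sensor normally produces one update per clock tick. After each update, with a small probability, it sleeps for many ticks. The designer controls the clock frequency but may know neither the sleep probability nor the sleep length. This two-point inter-arrival law belongs to none of the four families, and we shall see that its optimal load can be far from $1/2$. ∎

We therefore ask two questions. *Where can the optimal load lie as the inter-arrival law varies? Which load should be used when that law is unknown?*

### B. Main Contributions

The following results assume renewal arrivals, i.i.d. service times, finite variances and Poisson decisions.

- *A two-moment slope bound:* We bound the derivative of the average AuD of a $G/G/1/M$ system in terms of the two coefficients of variation (Theorem 1).
- *Sharp range of the optimal load:* For every value of $c_S$, we find the infimum of the optimal load (Theorem 2). It is $\sqrt2-1$ for each service law with $c_S\le1$. The supremum is always $1$.
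- *Exact loss of the half-load rule:* Its worst-case loss factor is $2$ whenever $c_S\le2$. For $c_S\le1$, load $0.638$ reduces the factor to less than $1.568$ (Theorem 3).
- *The best possible rule:* For exponential service, the setting in which the rule was observed, the smallest worst-case loss factor is $1/\rho^\circ\approx1.457$. Only the load $\rho^\circ\approx0.686$ attains it (Theorem 4).

### C. Organization

Section II reviews earlier work and Section III gives the model. Section IV locates the optimal load, and Section V studies loads chosen without knowledge of the inter-arrival law. Section VI concludes. The proofs are in the Appendix.

## II. Related Work

Kaul, Yates and Gruteser [2] computed the age-optimal loads of the $M/M/1$, $M/D/1$ and $D/M/1$ queues, which are about $0.53$, $0.63$ and $0.52$. Inoue et al. [3] obtained the AoI distribution of the $M/GI/1$ and $GI/M/1$ queues and bounded the average AoI of the $GI/GI/1$ queue at a given load. Talak, Karaman and Modiano [4] asked when deterministic arrivals or services are best at given rates. Recently, Inoue, Mandjes and Ravner [5] showed how to learn the optimal rate online, with Poisson arrivals in their FCFS examples. We know of no earlier sharp bound on the optimal load that is uniform over inter-arrival laws, and of no earlier determination of the minimax load.

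Our proofs use several classical ideas. Squaring Lindley's recursion is Kingman's method for bounding the mean wait [6]. Sample-path convexity of waiting times and their differentiation along a busy period are standard [7], [8]. For periodic arrivals, Theorem 1 follows from Daley's bound on the renewal function of a random walk [9] and Sparre Andersen's equivalence principle [10, Ch. XII]. The new point in Theorem 1 is that it allows random inter-arrival times, which act both as steps of the walk and as weights. Lemma 3 is a Chebyshev-system argument [11], a technique applied to $GI/M/1$ queues by Whitt [12].

## III. System Model

We follow the notation of [1]. Update $k$ is generated at time $t_k$ and joins an FCFS queue with an infinite buffer. Its inter-arrival, service, waiting and system times are $X_k=t_k-t_{k-1}$, $S_k$, $W_k$ and $T_k=W_k+S_k$. We choose the time unit so that $\mu=1$, and write
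$$x=1/\rho,\qquad y=x-1 .$$
We make the following assumptions.

- **A1** The service times are i.i.d. and nonnegative, with mean $1$ and variance $c_S^2<\infty$.
- **A2** $X_k=xV_k$, where the $V_k$ are i.i.d., nonnegative and independent of the service times, with mean $1$ and variance $c_X^2<\infty$. We call the law of $V_k$ the *arrival shape*.
- **A3** $0<\rho<1$, the queue is stationary, and the decision epochs form an independent Poisson process.

The age at time $t$ is the time since the last arrival plus the sum of $X_k$ over the updates still in the system. Since Poisson decisions see time averages, the average AuD is given by the usual formula [1], [2]
$$\bar\Delta_{\rm D}=\lambda\big(\tfrac12\mathbb E[X_k^2]+\mathbb E[X_kT_k]\big).$$
With $m=(1+c_X^2)/2$ and $Q(x)=\mathbb E[V_kW_k]$, this reads
$$\bar\Delta_{\rm D}(\rho)=mx+1+Q(x).\tag{1}$$

**Definition 1.** For a given service law and arrival shape, an *optimal load* $\rho^*$ is a minimizer of (1) over $(0,1)$. For a given service law, the *worst-case loss factor* of load $\rho$ is
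$$K(\rho)=\sup_{\text{arrival shapes}}\ \frac{\bar\Delta_{\rm D}(\rho)}{\inf_{0<r<1}\bar\Delta_{\rm D}(r)} .$$

## IV. Range of the Optimal Load

### A. Slope of the Average AuD

The stationary waiting time is the maximum of a random walk:
$$W_k=\max_{n\ge0}U_n,\qquad U_n=\sum_{i=0}^{n-1}(S_{k-i-1}-X_{k-i}).\tag{2}$$
Let $N_k$ be the last index that attains the maximum, and define
$$A_k=\sum_{i=0}^{N_k-1}X_{k-i},\qquad J(x)=\mathbb E[X_kA_k].$$
Thus $A_k$ is the elapsed length of the current busy period when update $k$ arrives. It satisfies
$$A_k=(A_{k-1}+X_k)\,\mathbf 1\{X_k\le T_{k-1}\}.\tag{3}$$

**Proposition 1.** On $x>1$, the function $Q$ is finite, convex and nonincreasing. Both $\mathbb E[A_k]$ and $J(x)$ are finite, and $-J(x)/x^2$ is a subgradient of $Q$ at $x$. An optimal load exists unless $c_X=c_S=0$. Moreover:

1. if $1/x^*$ is optimal, then $2J(x)\ge(1+c_X^2)x^2$ for all $1<x<x^*$;
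2. if $2J(x)=(1+c_X^2)x^2$, then $1/x$ is optimal;
3. if $2J(x)>(1+c_X^2)x^2$, then every optimal load is at most $1/x$.

*Proof:* See Appendix A.

The following bound on $J$ is our main tool.

**Theorem 1.** Under A1–A3,
$$\mathbb E[X_kA_k]\le\frac{c_X^2+c_S^2}{(1-\rho)^2}.\tag{4}$$

*Proof:* See Appendix B.

### B. Sharp Bounds for G/G/1/M Systems

Define
$$\Gamma(c)=\begin{cases}\sqrt2, & 0\le c\le1,\\[2pt] \sqrt2\,c, & 1\le c\le\sqrt2,\\[2pt] \frac12+\sqrt{c^2+\frac14}, & c\ge\sqrt2 .\end{cases}$$

**Theorem 2.** Under A1–A3, every optimal load satisfies
$$\rho^*\ge\left(1+\sqrt{\frac{2(c_X^2+c_S^2)}{1+c_X^2}}\right)^{-1}\tag{5}$$
and
$$\rho^*\ge\frac1{1+\Gamma(c_S)} .\tag{6}$$
Bound (6) is best possible for every value of $c_S$, in the following sense.

1. For each service law with $c_S\le1$, two-point arrival shapes have optimal loads arbitrarily close to $\sqrt2-1$.
2. For each $c>1$, there is a service law with $c_S=c$ for which $1/(1+\Gamma(c))$ is an optimal load under periodic arrivals.

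In addition, for every service law, two-point arrival shapes have optimal loads arbitrarily close to $1$.

*Proof:* See Appendix C.

We make two observations.

- For deterministic, Erlang, uniform or exponential service, a load below $41.4\%$ is never optimal, however bursty the renewal source is.
- The optimal load can be near $1$ for every service law. The agreement with $1/2$ found in [1] is therefore a property of the families tested there.

The renewal assumption cannot be dropped.

**Example 2.** Fix $0<\delta<\rho<1$. Let $(V_k)$ alternate between $n$ copies of $\delta$ and $n$ copies of $2-\delta$, with a uniformly random phase. Then $c_X\le1$, and (1) and (2) remain valid. By (2), the update that ends the $j$-th long gap has mean wait at least $n(1-\delta x)-2xj$. Hence $Q(1/\rho)$ grows at least linearly in $n$. At load $\delta/2$, all gaps are at least $2$, so the average AuD is bounded in $n$. For large $n$, all optimal loads thus lie below $\rho$, and the loss of load $\rho$ is arbitrarily large. ∎

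## V. Choosing the Load without Knowing the Arrival Shape

### A. General Service Times

**Theorem 3.** Under A1–A3, $K(\rho)\ge1/\rho$ for every service law and every $\rho\in(0,1)$. Equality holds if
$$2(1-\rho)^2\ge\rho^3\max\{1,c_S^2\}.\tag{7}$$
In particular, $K(1/2)=2$ if $c_S\le2$, and $K(0.638)<1.568$ if $c_S\le1$.

*Proof:* See Appendix D.

### B. The Best Load for G/M/1/M Systems

For exponential service, we can determine exactly where the identity $K(\rho)=1/\rho$ ends. Let
$$\alpha(u)=1-\frac{1-e^{-u}}{u},\qquad z_0(u)=\frac{\sqrt{2u+e^{-2u}}-e^{-u}}{2},$$
and define
$$\rho^\circ=1-\max_{u>0}\frac{\alpha(u)}{1+z_0(u)} .\tag{8}$$
The maximum exists because the ratio is positive and continuous and tends to $0$ at both ends. Numerically, it is attained near $u=3.9$, which gives $\rho^\circ\approx0.686$.

**Theorem 4.** Under A1–A3 with exponential service,
$$K(\rho)=\frac1\rho\ \ \text{ for }\rho\le\rho^\circ,\qquad K(\rho)>\frac1{\rho^\circ}\ \ \text{ for }\rho>\rho^\circ .$$
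Hence $\rho^\circ$ is the unique minimizer of $K$, and the minimum is $1/\rho^\circ\approx1.457$.

*Proof:* See Appendix E.

### C. Numerical Results

The table compares the two loads under exponential service. The loss is the ratio of the average AuD to its minimum over all loads. The first two rows come from the closed forms in [1]. The last two are limits along the two-point shapes of Appendices E and C, respectively.

| Arrival shape | Optimal load | Loss at $1/2$ | Loss at $\rho^\circ$ |
|---|---|---|---|
| Periodic | 0.517 | 1.00 | 1.13 |
| Poisson | 0.531 | 1.00 | 1.14 |
| Long bursts and long pauses | 0.581 | 1.16 | 1.46 |
| Very rare, very long pauses | 1 | 2 | 1.46 |

The half-load rule is nearly exact for the two classical shapes. Moving to $\rho^\circ$ costs at most about $14\%$ on these shapes, and lowers the worst-case excess AuD from $100\%$ to $46\%$.

## VI. Conclusion

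For FCFS update-and-decide systems with renewal arrivals, finite variances and Poisson decisions, we found the sharp lower bound on the optimal load for every coefficient of variation of the service time. For exponential service, the optimal load ranges from $\sqrt2-1$ to $1$, and the half-load rule loses a factor of $2$ in the worst case. Load $\rho^\circ\approx0.686$ lowers this factor to about $1.457$, and no load chosen without knowledge of the arrival shape does better. For other service laws, Theorem 3 bounds the minimax loss from above, but we have not determined its exact value.

## Appendix

We write $\mathbb E[Y;\mathcal F]$ for $\mathbb E[Y\mathbf 1_{\mathcal F}]$.

### A. Proof of Proposition 1

The mean wait is finite for $x>1$ [6]. Since $W_k\le T_{k-1}$ and $T_{k-1}$ is independent of $V_k$, the function $Q$ is finite. Each $U_n$ is affine and nonincreasing in $x$, so $Q$ is convex and nonincreasing.

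Evaluating the walk for $x'$ at the index $N_k(x)$ gives
$$W_k(x')\ge W_k(x)-(x'-x)A_k(x)/x .$$
Choosing $1<x'<x$ shows that $\mathbb E[A_k]$ is finite and, after multiplication by $V_k$, that $J(x)$ is finite. The same multiplication gives $Q(x')\ge Q(x)-(x'-x)J(x)/x^2$ for all $x'>1$. Thus $m-J(x)/x^2$ is a subgradient of the convex function $mx+1+Q(x)$, and statements 1–3 follow.

This function tends to infinity as $x\to\infty$. Unless $c_X=c_S=0$, it also does so as $x\downarrow1$, because $W_k$ increases to the supremum of a nondegenerate zero-mean random walk, which is infinite. A minimizer therefore exists. ∎

### B. Proof of Theorem 1

Abbreviate
$$X=X_k,\quad S=S_{k-1},\quad (A,W)=(A_{k-1},W_{k-1}),\quad (A',W')=(A_k,W_k),$$
and let $T=W+S$ and $a=\mathbb E[A]$. Then $X$, $S$ and $(A,W)$ are independent, and $(A',W')$ has the law of $(A,W)$.

The first lemma shows that weighting by $A$ can only increase the system time.

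**Lemma 1.** There is a random variable $R\ge0$, independent of $(A,W,S,X)$, such that $\hat T=T+R$ satisfies
$$\mathbb E[A\,g(T,X)]=a\,\mathbb E[g(\hat T,X)]$$
whenever $g\ge0$ or $|g(t,u)|$ is bounded by a multiple of $u$.

*Proof:* If $a=0$, take $R=0$. Otherwise, cut the walk (2) at its weak ascending ladder epochs, the last of which is the last maximizer. By the strong Markov property, $(A,W)$ is distributed as the sum of $M$ i.i.d. nonnegative pairs $(A^{(i)},H^{(i)})$. Here $M$ is independent of the pairs, and $\Pr\{M=n\}=(1-p)p^n$ for some $0<p<1$. For $g\ge0$,
$$\mathbb E[Ag(W)]=\sum_{n\ge1}(1-p)p^n\,n\,\mathbb E\big[A^{(1)}g(H^{(1)}+\dots+H^{(n)})\big].$$
Since $np^n=p\sum_{i+j=n-1}p^ip^j$, this equals
$$\frac p{1-p}\,\mathbb E\big[A^{(1)}g(H^{(1)}+W^{(1)}+W^{(2)})\big],$$
where $W^{(1)},W^{(2)}$ are copies of $W$, independent of each other and of the first pair.

Let $R$ be the sum of a copy of $W$ and an independent variable having the $A^{(1)}$-weighted law of $H^{(1)}$. Then $\mathbb E[Ag(W)]=a\,\mathbb E[g(W+R)]$. Conditioning on $(S,X)$ proves the claim for $g\ge0$. The signed case follows by taking positive and negative parts. ∎

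Define the events $\mathcal B=\{X\le T\}$ and $\mathcal I=\{X>T\}$, and let
$$b_1=\mathbb E[X;\mathcal B],\qquad b_2=\mathbb E[X^2;\mathcal B].$$
By (3), $J=b_2+\mathbb E[AX;\mathcal B]$. Put
$$\kappa=\frac xy,\qquad \xi=\frac{xS-X}{y},\qquad D=\kappa(X-T)^+-X .$$
Then $D=-X$ on $\mathcal B$, $D=(X-xT)/y$ on $\mathcal I$, and $|D|\le\kappa X$. Also,
$$\mathbb E[\xi]=0,\qquad \mathbb E[\xi^2]=\frac{x^2(c_X^2+c_S^2)}{y^2},$$
and the last expression is the right-hand side of (4).

**Lemma 2.** We have
$$\mathbb E[A;\mathcal I]=\mathbb E[D;\mathcal I]=b_1\tag{9}$$
and
$$\mathbb E[\xi^2]=2J-b_2+\mathbb E[D^2;\mathcal I]-2\,\mathbb E[AD;\mathcal I].\tag{10}$$

*Proof:* From $W'=(T-X)^+$ we obtain
$$\kappa W+\xi=\kappa W'-D .\tag{11}$$
Hence $\mathbb E[D]=0$. Together with $A'-A=X\mathbf 1_{\mathcal B}-A\mathbf 1_{\mathcal I}$, this gives (9).

If two nonnegative variables have the same law and an integrable difference, that difference has mean zero. To see this, truncate both at level $n$ and use dominated convergence. We apply this fact to
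$$W'^2-W^2\qquad\text{and}\qquad A'W'-AW=A(W'-W)+XW' .$$
Both are integrable, because $|W'-W|\le S+X$ and $W'\le W+S$.

Now square (11) and use $W'D=-W'X$ and $\mathbb E[W\xi]=0$. This gives
$$\mathbb E[\xi^2]=\mathbb E[D^2]+2\kappa\,\mathbb E[XW'].$$
The second difference, together with (11) and $\mathbb E[A\xi]=0$, gives
$$\kappa\,\mathbb E[XW']=-\mathbb E[A(\xi+D)]=-\mathbb E[AD].$$
Therefore $\mathbb E[\xi^2]=\mathbb E[D^2]-2\mathbb E[AD]$. Splitting over $\mathcal B$ and $\mathcal I$ yields (10). ∎

To prove the theorem, let $\hat{\mathcal I}=\{X>\hat T\}\subseteq\mathcal I$. Lemma 1 and (9) give $a\Pr(\hat{\mathcal I})=b_1$. Since $\hat T\ge T$, Lemma 1 also gives
$$J-b_2=a\,\mathbb E[X;X\le\hat T]\ge ab_1=a^2\Pr(\hat{\mathcal I}),$$
$$\mathbb E[AD;\mathcal I]=a\,\mathbb E\big[(X-x\hat T)/y;\hat{\mathcal I}\big]\le a\,\mathbb E[D;\hat{\mathcal I}].$$
Substituting these into (10), we get
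$$\mathbb E[\xi^2]-J\ \ge\ \mathbb E[(D-a)^2;\hat{\mathcal I}]\ \ge\ 0 .\qquad∎$$

### C. Proof of Theorem 2

We keep the notation of Appendix B and write $\gamma=c_X^2$.

*1) The bound (5), and (6) for $c_S\le\sqrt2$.* Let $1/x^*$ be optimal and let $1<x<x^*$. By Proposition 1,
$$2J\ge(1+\gamma)x^2 .\tag{12}$$
Theorem 1 then gives
$$(1+\gamma)y^2\le2(\gamma+c_S^2).\tag{13}$$
Letting $x\uparrow x^*$ proves (5). Since $\gamma+c_S^2\le(1+\gamma)\max\{1,c_S^2\}$, it also proves (6) for $c_S\le\sqrt2$.

*2) The bound (6) for $c_S\ge\sqrt2$.* Here $\Gamma(c_S)\ge2$ is the positive root of $y(y-1)=c_S^2$. It therefore suffices to show that (12) and $y>2$ imply $c_S^2\ge y(y-1)$.

If $\gamma\ge y(y-2)/(y^2-2)$, this follows from (13). We may thus assume the opposite inequality, which implies
$$\gamma\le\min\{1,\,y-2\}.$$
Let $v=\gamma x^2$ be the variance of $X$. For $t\ge0$, define
$$\pi(t)=\Pr\{X>t\},\quad \ell(t)=\mathbb E[X;X\le t],\quad \psi(t)=\mathbb E[X-x-xt;X>t].$$
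We claim that
$$\psi(t)\le\gamma x\,\pi(t)+\frac{\gamma\,\ell(t)}{y(4-3\gamma)} .\tag{14}$$
In proving it we may suppose that $\psi(t)>0$, so that $\pi(t)>0$.

First let $t\le y$, and put $\bar x=\mathbb E[X\mid X>t]$. The product $(X-t)(X-\bar x)$ is nonnegative on $\{X\le t\}$, and its conditional mean on $\{X>t\}$ is a variance. Hence $v+(x-t)(x-\bar x)\ge0$. Using $x-t\ge1$ and $v\le x^2$, we obtain
$$\bar x-x\le\frac v{x-t}=\frac vx+\frac{vt}{x(x-t)}\le\gamma x+xt .$$
Thus $\psi(t)=\pi(t)(\bar x-x-xt)\le\gamma x\,\pi(t)$.

Next let $t>y$, and put $g=\mathbb E[X-x;X>t]$, so that $g>xt\,\pi(t)$. The Cauchy–Schwarz inequality gives $g^2\le v\pi(t)$. Therefore
$$0<\psi(t)\le g-\frac{xt\,g^2}{v}\le\frac{v}{4xt}\le\frac{\gamma x}{4y},$$
and in particular $g<v/(xt)$. Since $x/y^2\le3/4$, it follows that
$$x-\ell(t)=g+x\pi(t)\le\frac{v(1+t)}{xt^2}\le\frac v{y^2}\le\frac{3\gamma x}4 .$$
So $\ell(t)\ge x(4-3\gamma)/4$, and (14) holds in this case too.

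By Lemma 1 and (9), we have $a\,\mathbb E[\pi(\hat T)]=b_1$ and $a\,\mathbb E[\ell(\hat T)]=J-b_2\le J$. Hence (14) gives
$$2\,\mathbb E[AD;\mathcal I]=\frac{2a}y\,\mathbb E\big[x\pi(\hat T)+\psi(\hat T)\big]\le\frac{2(1+\gamma)x}{y}\,b_1+\zeta J,$$
where $\zeta=2\gamma/\big(y^2(4-3\gamma)\big)\le1/2$.

We next bound the other terms of (10). Given $T$, the indicator of $\mathcal B$ is nonincreasing in $X$. Chebyshev's association inequality, applied to the law of $X$ and to its size-biased law, gives
$$b_1\le x\Pr(\mathcal B),\qquad b_2\le(1+\gamma)x\,b_1 .$$
By (9), $b_1=\mathbb E[D;\mathcal I]\le(x-b_1)/y$, so $b_1\le1$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E[D^2;\mathcal I]\ge\frac{b_1^2}{\Pr(\mathcal I)}\ge\frac{x\,b_1^2}{x-b_1}.$$
Inserting these bounds into (10) yields
$$(2-\zeta)J-\mathbb E[\xi^2]\le(1+\gamma)\frac{x(y+2)}y\,b_1-\frac{x\,b_1^2}{x-b_1}.$$

On $0\le b_1\le1$, the derivative of the subtracted term is at most $x(2y+1)/y^2\le x(y+2)/y$. The right-hand side is therefore largest at $b_1=1$. We set $b_1=1$, apply (12), and multiply by $y^2/x^2$ to obtain
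$$c_S^2\ge y(y-1)+\gamma\left[x(x-3)+\frac1x-\frac{1+\gamma}{4-3\gamma}\right].$$
The function $x(x-3)+1/x$ increases for $x\ge3$. Since $x\ge3+\gamma$ and $\gamma\le1$, it is at least $3\gamma+1/4$. By convexity on $[0,1]$, we have $(1+\gamma)/(4-3\gamma)\le1/4+7\gamma/4$. The bracket is thus nonnegative, which proves (6).

*3) Sharpness for $c_S\le1$.* Fix the service law and $0<y<\sqrt2$. Choose $h<1$ with $x-h<\sqrt2\,h$. Let $X=h+(x-h)/p$ with probability $p$, and $X=h$ otherwise. As $p\to0$, we have $p\,\mathbb E[X^2]\to(x-h)^2$.

Until its first long gap, the walk (2) has steps $S-h$ with positive mean. Let $L_n$ be the last maximizer over $\{0,\dots,n\}$ of the walk with these steps. The strong law gives $L_n/n\to1$ almost surely, so $\mathbb E[L_n]/n\to1$.

The number $M$ of short gaps before the first long one is independent of the service times and geometric with mean $(1-p)/p$. Since $N_k\ge L_M$, we have $\liminf_{p\to0}p\,\mathbb E[N_k]\ge1$. Also $J\ge h^2\mathbb E[N_k]$. Thus $2J>\mathbb E[X^2]$ for small $p$, and Proposition 1 gives $\rho^*\le1/(1+y)$. Now let $y\uparrow\sqrt2$.

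*4) Sharpness for $1<c\le\sqrt2$.* Take $y=\sqrt2\,c$ and $X\equiv x$. Let $S=x$ with probability $1/3$, and $S=1-y/2$ otherwise. Then $S$ has mean $1$ and variance $c^2$. Each step of (2) is zero with probability $1/3$ and negative otherwise, so $\mathbb E[N_k]=1/2$. Hence $2J=x^2$, and $1/x$ is optimal. This example also attains equality in (4).

*5) Sharpness for $c\ge\sqrt2$.* Take $y=\Gamma(c)$, so that $y(y-1)=c^2$, and let $X\equiv x$. Since $c^2\ge y$, there is a positive integer-valued random variable $M$ with mean $(1+c^2)/x$. Set
$$\Pr\{S=jx\}=\frac{\Pr\{M=j\}}{jx},\qquad j\ge1,$$
and put the remaining mass at $0$. Then $S$ has mean $1$ and variance $c^2$.

The system time is a multiple of $x$, so $\mathcal I=\{T=0\}$ and $D=x/y$ on $\mathcal I$. Equation (9) gives $\Pr(\mathcal B)=1/x$, and hence
$$b_1=1,\qquad b_2=x,\qquad \mathbb E[D^2;\mathcal I]=\mathbb E[AD;\mathcal I]=x/y .$$
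By (10), $2J=x^2c^2/y^2+x+x/y=x^2$. Thus $1/x$ is optimal.

*6) Optimal loads near $1$.* Fix $0<\rho<r<h<1$. Let $V=h+(1-h)/p$ with probability $p$, and $V=h$ otherwise. Then $m\to\infty$ as $p\to0$.

At load $r$, every gap is at least $h/r>1$. So $W_k$ is at most the wait in the periodic queue with spacing $h/r$ and the same service times. That wait has finite mean and is independent of $V_k$. Hence, as $p\to0$,
$$\bar\Delta_{\rm D}(r)=\frac mr+O(1),\qquad\text{while}\qquad \bar\Delta_{\rm D}(\rho')\ge\frac m\rho\ \ \text{ for all }\rho'\le\rho .\tag{15}$$
For small $p$, every optimal load therefore exceeds $\rho$. ∎

### D. Proof of Theorem 3

By (15), $K(\rho)\ge r/\rho$ for every $r\in(\rho,1)$, so $K(\rho)\ge1/\rho$.

For the upper bound, we must show that $\bar\Delta_{\rm D}(1/x)\le x\,\bar\Delta_{\rm D}(1/x')$ for every $x'>1$. If $x'\le x$, this follows from (1) and $Q(x)\le Q(x')$, without using (7).

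Let $x'>x$, and put $y'=x'-1$ and $d=\max\{1,c_S^2\}$. Proposition 1 and Theorem 1 give
$$Q(x)-Q(x')=\int_x^{x'}\frac{J(u)}{u^2}\,\mathrm du\le2md\Big(\frac1y-\frac1{y'}\Big).$$
Therefore
$$x\,\bar\Delta_{\rm D}(1/x')-\bar\Delta_{\rm D}(1/x)\ge m\Big(xy'+\frac{2d}{y'}-\frac{2d}y\Big)\ge2m\Big(\sqrt{2xd}-\frac dy\Big).$$
The last expression is nonnegative when $2xy^2\ge d$, which is (7). ∎

### E. Proof of Theorem 4

*1) A formula for the average AuD.* With exponential service, $T_k$ is exponential with rate $\theta$, where $\theta>0$ solves $\theta=1-\mathbb E[e^{-\theta X}]$ [1, Prop. 1]. Hence
$$Q=\mathbb E[V_k(T_{k-1}-X_k)^+]=\mathbb E[Ve^{-\theta X}]/\theta .$$
Let $\hat V>0$ have the size-biased law of $V$, so that $\mathbb E[g(\hat V)]=\mathbb E[Vg(V)]$. With $s=\theta/\rho$, we obtain
$$\mathbb E[\alpha(s\hat V)]=1-\rho,\qquad \bar\Delta_{\rm D}(\rho)=1+\frac1\rho\left(\frac{\mathbb E[\hat V]}2+\frac{\mathbb E[e^{-s\hat V}]}s\right).\tag{16}$$
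The function $\alpha(u)=\int_0^1(1-e^{-uv})\,\mathrm dv$ is concave and strictly increasing, and $\alpha(u)\ge1-1/u$. In particular, $s=s(\rho)$ is strictly decreasing in $\rho$.

The next lemma reduces an arbitrary shape to two parameters.

**Lemma 3.** Let $G>0$ have finite mean. There exist $q\in(0,1]$ and $L>0$ such that
$$\mathbb E[\alpha(G)]=q\,\alpha(L),\qquad \mathbb E[1-e^{-G}]=q(1-e^{-L}),$$
$$\mathbb E[G]\ge qL,\qquad \mathbb E[\alpha(tG)]\ge q\,\alpha(tL)\ \ \text{ for all }t>1 .$$

*Proof:* Let $\omega(u)=1-e^{-u}$. The ratio $\alpha/\omega=1/\omega-1/u$ has derivative $u^{-2}-(2\sinh(u/2))^{-2}>0$. Choose $L$ so that $\alpha(L)/\omega(L)=\mathbb E[\alpha(G)]/\mathbb E[\omega(G)]$, and set $q=\mathbb E[\omega(G)]/\omega(L)$. The two equalities then hold.

It remains to prove $\mathbb E[g(G)]\ge q\,g(L)$ for $g(u)=1$, $g(u)=u$ and $g(u)=\alpha(tu)$. The first of these gives $q\le1$. Since $(\alpha/\omega)'(L)\ne0$, there are constants $k_1,k_2$ such that
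$$\Phi(u)=u\,\big[g(u)-k_1\omega(u)-k_2\alpha(u)\big]$$
has at least a double zero at $L$. It suffices to show that $\Phi\ge0$ on $(0,\infty)$.

By Rolle's theorem, a nonzero sum $\sum_iP_i(u)e^{\lambda_iu}$, with polynomials $P_i$ and distinct real $\lambda_i$, has at most $\sum_i(1+\deg P_i)-1$ real zeros, counted with multiplicity. We apply this in each case.

- For $g=1$, $\Phi$ lies in the span of $1,u,e^{-u},ue^{-u}$. Its zeros are therefore exactly $0,L,L$. It is positive just to the right of $0$.
- For $g(u)=u$, the span also includes $u^2$. The zeros are exactly $0,0,L,L$, and $\Phi>0$ as $u\to+\infty$.
- For $g(u)=\alpha(tu)$, the span includes $e^{-tu}$ in place of $u^2$, and this term has coefficient $1/t$. The zeros are exactly $0,0,L,L$, and $\Phi>0$ as $u\to-\infty$.

In all three cases, $\Phi\ge0$ on $(0,\infty)$. ∎

*2) Reduction of the upper bound.* Let $\rho\le\rho^\circ$. By Theorem 3, it suffices to prove $\rho\,\bar\Delta_{\rm D}(\rho)\le\bar\Delta_{\rm D}(r)$ for every $r$. The case $r\ge\rho$ was treated in Appendix D, so let $r<\rho$. Put
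$$G=s(\rho)\hat V,\qquad t=\frac{s(r)}{s(\rho)}>1,\qquad w=\frac{1-r}r,\qquad \sigma=\mathbb E[e^{-tG}].$$
By (16), it is enough to show that
$$\mathbb E[e^{-G}]\le\frac w2\,\mathbb E[G]+\frac\sigma{rt}.$$
Take $q$ and $L$ from Lemma 3, and define
$$z=\frac{1-q}q,\qquad \beta=\frac{2(z+e^{-L})}L .$$
Since $\mathbb E[e^{-G}]=qL\beta/2$ and $\mathbb E[G]\ge qL$, it suffices to prove
$$\beta\le w+\frac{2\sigma}{rqLt}.\tag{17}$$
We may assume that $w<\beta$.

We first bound $\sigma$. By (16) and Jensen's inequality,
$$r=\int_0^1\mathbb E[e^{-vtG}]\,\mathrm dv\le\int_0^1\sigma^v\,\mathrm dv .$$
Hence $1+w\ge\chi(\sigma)$, where
$$\chi(\sigma)=\frac{\ln(1/\sigma)}{1-\sigma}=\int_0^1\frac{\mathrm dv}{1-v+v\sigma}.$$
The function $\chi$ is convex, with $\chi(1/5)=2.011\ldots$ and $\chi'(1/5)=-3.735\ldots$. Its tangent at $1/5$ gives $w\ge\frac74-\frac{15}4\sigma$, that is,
$$\sigma\ge\frac{7-4w}{15}.\tag{18}$$

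Next, take any $\eta\ge\beta$ with $\eta z\le1$, and let $q_0=\eta/(1+\eta)$, so that $q_0\le q$. By Lemma 3 and the concavity of $\alpha$,
$$1-r=\mathbb E[\alpha(tG)]\ge q\,\alpha(tL)\ge q_0\,\alpha\Big(\frac{qLt}{q_0}\Big)\ge q_0-\frac{q_0^2}{qLt}.$$
This rearranges to $1/(rqLt)\ge(\eta-w)(1+\eta)/\eta^2$. In view of (18), inequality (17) follows once we find such an $\eta$ with
$$\beta\le F_\eta(w):=w+\frac{2(1+\eta)}{\eta^2}\cdot\frac{7-4w}{15}\,(\eta-w).\tag{19}$$

*3) Choice of $\eta$.* From $q\alpha(L)=1-\rho$ we get $1+z=\alpha(L)/(1-\rho)$. Since $\rho\le\rho^\circ$, definition (8) gives $z\le z_0(L)$. The function $z_0$ satisfies $z_0(L)\big(z_0(L)+e^{-L}\big)=L/2$, so
$$\beta z\le1 .\tag{20}$$

Evaluating the ratio in (8) at $u=4$ gives $1-\rho^\circ>0.7545/2.4052>5/16$. Consequently $\alpha(L)>5/16$, $z\le3.2\,\alpha(L)-1$, and
$$\beta\le B(L):=\frac{2\big(3.2\,\alpha(L)-1+e^{-L}\big)}L=\int_0^1(4.4-6.4v)\,e^{-Lv}\,\mathrm dv .$$
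The function $B$ is decreasing. Indeed, $-B'(L)=\int_0^1v(4.4-6.4v)e^{-Lv}\,\mathrm dv$. The factor $v(4.4-6.4v)$ has a positive integral and changes sign once, from positive to negative, while the weight $e^{-Lv}$ decreases in $v$.

We use three evaluations, rounded to four decimals.

| $L$ | $\alpha(L)$ | $3.2\,\alpha(L)-1$ | $B(L)$ |
|---|---|---|---|
| 0.8 | 0.3117 | $-0.0027$ | 1.1166 |
| 1.8 | 0.5363 | 0.7161 | 0.9793 |
| 2.4 | 0.6211 | 0.9876 | 0.8986 |

Since $\alpha(L)>5/16$, the first row shows that $L>0.8$. There are three cases.

- If $L\ge2.4$, then $w<\beta<0.9$. Take $\eta=\beta$, which is allowed by (20). The coefficient of $\eta-w$ in (19) is at least $\frac{3.8}{0.81}\cdot\frac{3.4}{15}>1$, so $F_\beta(w)\ge\beta$.
- If $1.8\le L<2.4$, then $z<1$ and $\beta<0.98$. Take $\eta=1$. For all $w$,
$$F_1(w)=\frac{16w^2-29w+28}{15}>0.99 .$$
- If $0.8<L<1.8$, then $z<3/4$ and $\beta<1.12$. Take $\eta=4/3$. For all $w$,
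$$F_{4/3}(w)=\frac{84w^2-139w+196}{120}>1.15 .$$

Thus (19) holds in every case, and $K(\rho)=1/\rho$ for $\rho\le\rho^\circ$.

*4) The lower bound for $\rho>\rho^\circ$.* Now let $L$ attain the maximum in (8), and set $q=1/(1+z_0(L))$. Then $q\alpha(L)=1-\rho^\circ$, and so $1-q<\rho^\circ$. For $n\ge2$, consider the shape
$$V=\begin{cases}n&\text{with probability }q/n,\\[2pt] v_n=\dfrac{1-q}{1-q/n}&\text{otherwise.}\end{cases}$$
Its size-biased version equals $n$ with probability $q$ and $v_n$ with probability $1-q$.

At load $\rho^\circ$, the first equation in (16) reads
$$q\,\alpha(ns)+(1-q)\,\alpha(v_ns)=q\,\alpha(L).$$
Hence $ns\le L$, so $s\to0$ and $ns\to L$ as $n\to\infty$. The second equation then gives
$$\frac{\bar\Delta_{\rm D}(\rho^\circ)}n\to\frac1{\rho^\circ}\Big(\frac q2+\frac{1-q+qe^{-L}}L\Big)=\frac{q}{2\rho^\circ}\Big(1+\frac1{z_0(L)}\Big)=\frac q{2\rho^\circ(1-q)} .$$
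At a load $r<1-q$, every gap is at least $(1-q)/r>1$. As in (15), we get $\bar\Delta_{\rm D}(r)/n\to q/(2r)$.

Write $1/\rho^\circ=\varphi/\rho+(1-\varphi)/r$ with $\varphi\in(0,1)$. Convexity in $x$ gives
$$K(\rho)\ge\frac{\bar\Delta_{\rm D}(\rho)}{\bar\Delta_{\rm D}(r)}\ge1+\frac1\varphi\left(\frac{\bar\Delta_{\rm D}(\rho^\circ)}{\bar\Delta_{\rm D}(r)}-1\right).$$
Let $n\to\infty$ and then $r\uparrow1-q$. The ratio in parentheses tends to $1/\rho^\circ$. Because $1-q<\rho^\circ<\rho$, the weight $\varphi$ tends to a limit $\varphi_0\in(0,1)$. Therefore
$$K(\rho)\ge1+\frac1{\varphi_0}\Big(\frac1{\rho^\circ}-1\Big)>\frac1{\rho^\circ}.\qquad∎$$
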